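# On-Path History Generation in Card Games: An Algorithm Below the Birthday Bound and Cryptographic Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a card game whose actions are all public, the joint range is the product of the players' individual ranges, restricted to hands that share no card. This restriction, known as *card removal*, is all that separates history filtering from filtering one player at a time. In the worst case it makes filtering NP-hard. We study its cost on the path of play, that is, on average over the public states that the joint policy reaches.

Let $N$ players receive $k$ cards each from a shuffled deck of $n$, and fix $\gamma>0$. Rejection sampling is efficient down to about the birthday bound $n=N^2k^2$. We give a Markov chain algorithm that, **for every joint policy**, achieves inverse-polynomial on-path error in polynomial time whenever $n\ge N^{3/2+\gamma}k^2$. It requires the numbers of moves and actions to be polynomial in $N$, and it samples from individual ranges, which is easy for fixed $k$. Conversely, suppose one-way functions exist. For every fixed $k\ge2$ and $n\le N^{6/5-\gamma}$, we construct a game and a polynomial-time policy on which every efficient generator has error tending to one. For fixed hand size $k\ge2$, the critical exponent of $N$ thus lies between $6/5$ and $3/2$; we do not determine it. For a fixed number of players $N\ge2$, the critical exponent of $k$ is exactly $2$.

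## 1 Introduction

Search in an imperfect information game starts from histories that explain what the players have seen. Poker programs represent this uncertainty by one range per player (Moravčík et al., 2017; Brown and Sandholm, 2019). The ranges can be small tables even when the number of deals is exponential. They cannot be sampled independently, however, because no card can be in two hands.

Solinas et al. (2023) formalized this task as *history filtering*. They proved worst-case hardness in a game built from satisfiability and characterized when enumeration is efficient. They also proposed a Gibbs sampler for trick-taking card games and left its mixing time open. This leaves a question that matters directly for search: at the public states that actually arise, when can the individual ranges be combined into a deal efficiently, whatever the policy?

We give a positive and a negative answer for games with a uniform deal, public actions, and polynomially many moves and actions. A sampler that briefly lets hands overlap works for every policy once $n\ge N^{3/2+\gamma}k^2$, given samples from the individual ranges (Theorem 3). This includes deck sizes at which rejection sampling takes superpolynomial time and local chains on consistent deals are disconnected. On the other hand, players with two cards each can use card removal to evaluate a one-way function on a secret input, even when only an $N^{-1/5+\gamma}$ fraction of the deck is dealt (Theorem 1). If one-way functions exist, generation is then intractable on almost every play, although every range is an explicit table.

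## 2 Background

### 2.1 Card Games with Public Actions

A **card game** has $N$ players and a deck of $n\ge Nk$ cards. A **hand** is a set of $k$ cards, and $\mathcal X$ is the set of hands. A **profile** $x\in\mathcal X^N$ gives each player a hand. It is a **deal** if the hands are pairwise disjoint, and $\mathcal D$ is the set of deals.

Chance draws a uniform deal, and each player sees her own hand. The players then take $T$ public actions, one at a time. The **public state** $S$ is the sequence of actions so far, and it determines the player $i(S)$ who acts next. Holding $h$, she takes action $a$ with probability $\pi(a\mid S,h)$. Where the rules leave this undefined, we set it to zero.

A history is a deal together with a public state, so generating a history means generating a deal. Bids, bets and played cards are all public actions. In a **bidding game**, every action is legal with every hand.

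### 2.2 Ranges

Player $i$'s **range** $r_i^S(h)$ is the product of the probabilities of her actions in $S$ when she holds $h$. For a profile $x$ and a function $g$ on profiles, write
$$r^S(x)=\prod_i r_i^S(x_i),\qquad r^S[g]=\sum_x r^S(x)g(x),\qquad Z_S=r^S[\mathbf 1_{\mathcal D}].$$
Play reaches $S$ with probability $Z_S/|\mathcal D|$. The **joint range** is the distribution $\beta_S(x)=r^S(x)/Z_S$ on deals.

### 2.3 Filtering, Markov Chains, and Secrets from a Deal

Earlier guarantees for generation rely on structure in the target distribution. For $k=1$, deals are weighted bipartite matchings, which can be sampled in polynomial time (Jerrum et al., 2004). Recent algorithms handle common bases of two matroids (OpenAI, 2026; Chen and Liu, 2026), and the latter also treats contingency tables with log-concave weights. Arbitrary policies give ranges with no such structure. Analyses of sequential Monte Carlo typically assume mixing bounds (Le Fay et al., 2026) or coverage conditions (Golowich et al., 2026), and learned filters depend on the quality of a model (Sokota et al., 2022; Solinas et al., 2025). Our algorithm assumes nothing about the shape of the ranges.

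Several of our tools have precedents. The sampler adapts the near-perfect matchings of Broder (1986) and the canonical paths of Jerrum and Sinclair (1989). Our ordering of those paths resembles the winding method of McQuillan (2013). Lemma 1 is a form of the planting argument (Achlioptas and Coja-Oghlan, 2008), and Huang et al. (2025) combine weak Poincaré inequalities with annealing.

Fischer et al. (1991) and Fischer and Wright (1991) showed that a random deal can supply secret bits. The link between posterior sampling and one-way functions is due to Impagliazzo and Luby (1989). Our links and gates are classical analogues of heralded entanglement (Duan et al., 2001) and gate teleportation (Gottesman and Chuang, 1999).

## 3 History Generation on the Path of Play

With arbitrary ranges over two-card hands, deciding whether a consistent deal exists already contains three-dimensional matching. A guarantee for all policies must therefore take into account which public states are likely.

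**Definition 1.** A **generator** receives a public state $S$ of length $T$ and outputs a deal or fails. Its **on-path error** is the expected total variation distance between its output law and $\beta_S$, where $S$ is generated by playing $\pi$.

A generator may evaluate $\pi$. It may also make **range draws**: for any player $i$ and any prefix $S'$ of $S$, it may draw a hand with probability proportional to $r_i^{S'}$. If $k$ is fixed and $\pi$ is computable in polynomial time, tabulating the ranges provides these draws.

Our analysis uses the fact that a policy can be run on overlapping hands just as well as on a deal.

**Lemma 1.** For every $g\ge0$ and every length $t$, the public state $S$ reached after $t$ actions satisfies
$$\mathbb E\left[\frac{r^S[g]}{Z_S}\right]\le\frac1{|\mathcal D|}\sum_x g(x).$$

For example, rejection sampling draws a hand from every range until the hands are disjoint. By Lemma 1 with $g=1$, it needs at most two trials on average when $n\ge2N^2k^2$. In contrast, a uniform profile is a deal with probability $\exp(-\Omega(N^2k^2/n))$. All proofs are in the supplementary material.

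## 4 Complexity of Card Removal

### 4.1 Shared Secrets in Large Decks

In a large deck, the hands of two players are almost independent. Repeated public announcements can nevertheless concentrate the little dependence there is.

**Definition 2.** A **ring** at $S$ is a cyclic sequence $p_1,c_1,\dots,p_s,c_s$ of distinct players and cards, efficiently computable from $S$, with the following property. In every deal consistent with $S$, either each $p_j$ holds $c_j$ or each $p_j$ holds $c_{j-1}$. The alternative that holds is the ring's **bit**.

Every member of a ring knows its bit.

**Lemma 2.** Fix $k\ge2$ and a rational $\delta>0$, and let $N\to\infty$ with $kN\le n\le N^2$. Suppose that $M=o(N)$, $\ell\to\infty$, and $\ell^4n^{1+4\delta}\le M^2$. There is a bidding game of polynomial length with a polynomial-time policy that, with probability $1-o(1)$, produces at least $\lfloor n^\delta\rfloor/20$ disjoint rings of at least $\ell$ players each. Given the public state, their bits are independent and uniform.

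Rings obstruct local samplers. For $n\le N^{2-\gamma}$, take $M=\lceil n^{1/2+\gamma/5}\rceil$, $\delta=\gamma/20$ and $\ell=\lfloor n^{\gamma/20}\rfloor$. Then, with probability $1-o(1)$, no Markov chain on consistent deals that changes fewer than $\ell$ hands per step is irreducible.

### 4.2 Hardness from One-Way Functions

A polynomial-time function $f$ is **one-way** if every probabilistic polynomial-time algorithm finds a preimage of $f(w)$, for uniform $w\in\{0,1\}^s$, with probability $s^{-\omega(1)}$.

**Theorem 1.** Assume that one-way functions exist. Fix $k\ge2$ and a rational $\gamma>0$, and let $N\to\infty$ with $kN\le n\le N^{6/5-\gamma}$. There are bidding games with polynomially many moves and actions, and a polynomial-time joint policy, on which every probabilistic polynomial-time generator has on-path error $1-o(1)$.

Each player uses at most two of her cards. The first places her in a ring, and the second may link her ring to another. A link attempt rarely succeeds, but a long ring has many members who can try. The linked rings then evaluate $f$ on a secret input and publish the output. The theorem covers the fully dealt deck $n=kN$, where it contrasts with the tractable case $k=1$.

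With few players and large hands, rejection sampling already reaches the best possible exponent.

**Theorem 2.** Assume that one-way functions exist. Fix $N\ge2$ and a rational $\gamma>0$, and let $k\to\infty$ with $Nk\le n\le k^{2-\gamma}$. There are bidding games with polynomially many moves and actions, and a polynomial-time joint policy, such that range draws take polynomial time and every probabilistic polynomial-time generator has on-path error $1-o(1)$.

## 5 MCMC History Generation Below the Birthday Bound

### 5.1 The Collision Sampler

To rotate a ring one hand at a time, a chain must pass through profiles that are not deals. Let $c(x)$ be the number of players whose hand in $x$ meets another hand. One **step** of the *collision sampler* at public state $S$ is as follows.

1. With probability $1/2$, stay at $x$.
2. Otherwise choose a uniform player, and form $x'$ by replacing her hand with a range draw.
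3. Move to $x'$ with probability $\min\{1,N^{c(x)-c(x')}\}$.

This Metropolis chain is reversible with respect to $r^S(x)N^{-c(x)}$. Conditioned on being a deal, its stationary law is $\beta_S$. An **excursion** starts at a deal, takes at least one step, and ends at the next visit to a deal.

We run the sampler alongside the play, so that it always starts close to stationarity.

> **Algorithm 1** (parameters $J,m,R$)
>
> 1. Draw a uniform deal $x$.
> 2. For $t=0,\dots,T-1$, let $S_t$ be the prefix of $S$ of length $t$, let $a$ be the next action, and let $i=i(S_t)$. Repeat at most $J$ times:
>    - update $x$ by $m$ excursions at $S_t$;
>    - with probability $\pi(a\mid S_t,x_i)$, accept $x$ and proceed to the next $t$.
>
>    Fail if no deal is accepted, or if this value of $t$ uses more than $R$ steps.
> 3. Return $x$.

**Theorem 3.** Fix $\gamma>0$ and an integer $\kappa\ge1$, and let $N$ be sufficiently large. There are $J,m,R=N^{O(1)}$, with exponents depending only on $\gamma$ and $\kappa$, such that the following holds. In every card game with
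$$n\ge N^{3/2+\gamma}k^2,$$
at most $N^\kappa$ moves, and at most $N^\kappa$ possible actions per move, and for every joint policy, Algorithm 1 has on-path error at most $N^{-\kappa}$. It uses $N^{O(1)}$ range draws, policy evaluations and comparisons of hands.

The policy may be deterministic, and it may adapt arbitrarily to the public state.

### 5.2 Why the Sampler Mixes

Throughout this subsection, $n\ge N^{3/2+\gamma}k^2$ and $N$ is large. A uniform profile may have many colliding pairs, about $N^2k^2/n$. The expected number of connected colliding triples is only $O(N^3k^4/n^2)$, which tends to zero. This is the source of the exponent $3/2$.

To exploit it, join two players when their hands in $x$ meet, and define
$$g(x)=\prod_C N^{(|C|-3)/2+\gamma|C|/4},$$
where $C$ ranges over the components with at least two players. This weight penalizes isolated collisions and rewards larger components. Note that $g(x)\ge N^{-c(x)}$.

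**Lemma 3.** We have $\sum_xg(x)\le2|\mathcal D|$. For $j\le N$, at most $(2N)^j|\mathcal D|$ profiles can be made pairwise disjoint by deleting $j$ players.

For deals $x,y$ and a set $A$ of players, let $x^A$ and $y^A$ be the profiles obtained by exchanging $x_i$ and $y_i$ for all $i\in A$. Call players $i\ne j$ **adjacent** if $x_i$ meets $y_j$ or $y_i$ meets $x_j$, and call the resulting components **clusters**. The pair $(x,y)$ is **$b$-tame** if $g(x^A)g(y^A)<N^b$ for every $A$ contained in a single cluster.

Lemmas 1 and 3 imply that two samples from an on-path joint range are almost always tame. The main combinatorial step shows that tame deals are joined by a path with few collisions.

**Lemma 4.** For every $b\ge1$ there is a constant $L=L(b,\gamma)$ with the following property. Each $b$-tame pair $(x,y)$ has an ordering of the players in which every initial segment $A$ satisfies $c(x^A)+c(y^A)\le L$. The ordering depends only on the unordered pairs $\{x_i,y_i\}$.

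These paths bound the decay of correlations. Let $Q_S$ be the transition matrix of one excursion.

**Lemma 5.** Fix $b\ge1$, and let $\Lambda=2N(2N^2)^{L+1}$. There are numbers $K_S\ge1$, with $\mathbb E K_S\le3$ at every length, such that an excursion started from $\beta_S$ has mean length at most $K_S$, and every $\varphi:\mathcal D\to[0,1]$ satisfies
$$\operatorname{Var}_{\beta_S}(Q_S^m\varphi)\le K_S^2N^{-b}+\frac{\Lambda K_S}{m}.$$

The chain therefore turns one correct sample into many nearly independent ones. That is enough to condition on the next action by rejection.

## 6 Discussion and Conclusions

On the path of play, card removal has a polynomial threshold that is neither the linear one nor the birthday bound. For fixed $k\ge2$, assuming one-way functions and polynomially many moves and actions, generation can be hard up to $n=N^{6/5-\gamma}$ and is easy for every policy from $n=N^{3/2+\gamma}$ onward. For fixed $N\ge2$, the threshold is $n=k^{2+o(1)}$.

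We have not closed the gap between $6/5$ and $3/2$. The results are asymptotic, and the polynomial in Theorem 3 has a large degree, so it gives no practical bound for a four-player game. It also concerns a new chain and does not bound the mixing time of the sampler of Solinas et al. (2023). The hard instances use long bidding phases and policies designed for the purpose. They show that simple individual ranges do not guarantee efficient generation when much of the deck is dealt, but they do not show that equilibrium play in a standard game is hard to filter.

## 7 Supplementary Material: Proofs of Theorems

We write "w.h.p." for "with probability $1-o(1)$".

### Proof of Lemma 1

For any profile $x$, the sum of $r^S(x)$ over the public states of length $t$ is at most one, by induction on $t$. Hence
$$\mathbb E\left[\frac{r^S[g]}{Z_S}\right]=\frac1{|\mathcal D|}\sum_{S:Z_S>0}\sum_xr^S(x)g(x)\le\frac1{|\mathcal D|}\sum_xg(x).\qquad∎$$

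### Proof of Lemma 2

**Selecting players.** Fix disjoint sets $D_1,D_2$ of $\lfloor n/3\rfloor$ cards. Each player says whether she holds exactly one card from each. She does with probability bounded away from zero, and two players' answers have covariance $o(1)$. By Chebyshev's inequality, $\Omega(N)$ players say yes w.h.p.

Divide the first $3M$ of them into $M$ *left players*, $M$ *right players* and $M$ *helpers*. Call their cards in $D_1$ and $D_2$ their *first* and *second* cards. By symmetry, the first cards and the second cards form independent uniform injections into $D_1$ and $D_2$. The helpers and the second cards are used only in Theorem 1.

**A random graph.** Let $G=\lfloor n^\delta\rfloor$ and $V=\lfloor M/n^{2\delta}\rfloor$. Create $G$ layers, each with $V$ left nodes and $V$ right nodes. By random announcements that ignore her hand, player 1 gives each card in $D_1$ an independent uniform layer, left node and right node. Cards are now the edges of a public multigraph.

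Each left player announces the left end of her first card, and each right player announces the right end of hers. Let $\mu=M/(GV)\ge n^\delta$. By Chernoff bounds, every node is announced between $1$ and $2\mu$ times w.h.p.

The first player to announce a node *represents* it, and the node *points* to the other end of her card. Condition on the deal and the announced ends, but not on the remaining labels. The pointers are then independent and uniform on the opposite sides of their layers.

**Peeling.** Declare the first $z=\lceil V/\ell\rceil$ left nodes of each layer dead. In each of $2V$ passes, the representative of each living node says whether it points to a dead node, in which case it dies. The set $U$ of survivors in a layer consists of the nodes whose pointer path avoids the initially dead nodes.

Call a layer *usable* if exactly $|U|$ cards have both ends in $U$, and these cards contain a cycle with at least $\ell$ nodes. This can be checked from the public state in polynomial time.

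In any consistent deal, the survivors of a usable layer hold all $|U|$ of these cards, each holding one that is incident to her node. Every component therefore has exactly one cycle. Each edge of a cycle is held by one of its ends, and no node holds two, so the cycle is a ring. Select one long ring in each usable layer.

Rotating the cards around a ring changes no announcement, because each member still holds a card incident to her node and still points into $U$. Thus the bits are independent and uniform given the public state and all cards outside the rings.

**Many layers are usable.** The hypothesis gives $\ell^2=o(V)$. Write $(V)_s$ for the falling factorial. For $\ell\le s<2\ell$, the expected number of surviving pointer cycles with $s$ left nodes in a layer is
$$\frac{(V-z)_s(V)_s}{sV^{2s}}=(1+o(1))\frac{e^{-s/\ell}}s.$$
The sum over these $s$ tends to $\int_1^2e^{-t}\,dt/t=0.170\ldots$ Distinct pointer cycles are disjoint, so the expected number of ordered pairs of such cycles is at most the square of this sum. By Bonferroni's inequality, one exists with probability at least $0.15$.

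A node survives only if its pointer path repeats a node before meeting a dead one. The first repetition occurs in this way at step $t$ with probability at most $(t/V)(1-1/\ell)^{\lfloor(t-1)/2\rfloor}$. Summing over $t$ and over the nodes gives $\mathbb E|U|=O(\ell^2)$. So for a constant $C$, each layer independently has both a long surviving cycle and $|U|\le C\ell^2$ with probability at least $0.1$.

Given the pointers, the expected number of further cards with both ends in such a set $U$ is at most
$$\frac{n|U|^2}{GV^2}+\frac{2\mu|U|^2}{V}=O\!\left(\frac{\ell^4n}{GV^2}\right)=O(1/G).$$
The two terms count unannounced and announced cards. By Chernoff's and Markov's inequalities, at least $G/20$ layers are usable w.h.p. ∎

### Proof of Theorem 1

Since $n\ge kN$, we have $\gamma<1/5$. Apply Lemma 2 with
$$\delta=\gamma/30,\qquad M=\lceil n^{5/6+\gamma/2}\rceil,\qquad \ell=\lceil n^{1/6}\rceil.$$
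Its hypotheses hold because $N\ge n^{5/6+25\gamma/36}$ and $4\delta<\gamma$. We keep the notation of its proof. If any stage below fails publicly, the players pass until the game ends.

**Links.** Let $\eta=1/\lceil n^{6\delta}\rceil$ and $H=\lceil n^{1+7\delta}/M\rceil$. For every set of two or four rings, make a batch of $H$ *attempts*, each with one previously unused member from each ring of the set. There are at most $n^{4\delta}$ batches. Since $11\delta<\gamma/2$, there are fewer than $\ell$ attempts in total, so the rings have enough members.

Each participant names a card of $D_2$. With probability $1-\eta$ she names her second card. Otherwise she *lies* and names a uniformly random other card of $D_2$. The stage fails if two named cards coincide.

For each attempt, each helper then says whether her second card was named in it. The attempt *succeeds* if some helper says yes. The first success in a batch is that batch's **link**.

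There are at most $4\ell=o(\sqrt n)$ participants. So w.h.p. the named cards are distinct, and no lie names a participant's card. By Chernoff bounds, every batch contains at least $H\eta$ lies w.h.p. Given the participants' cards and announcements, the helpers hold a uniform $M$-subset of the rest of $D_2$. A batch therefore has no success with probability at most
$$(1-M/n)^{H\eta}=\exp(-\Omega(n^\delta)).$$

A successful attempt contains at least one lie. The expected number of successful attempts with two or more lies is
$$O\!\left(n^{4\delta}\cdot H\eta^2\cdot M/n\right)=O(n^{-\delta}).$$
Let $\mathcal G$ be the event that no stage so far has failed, every batch has a link, and every successful attempt has exactly one liar. We have shown that $\mathcal G$ holds w.h.p.

*Given $\mathcal G$ and the public state, the liars in the links are independent and uniform, and independent of the ring bits.* To see this, suppose $u$ is the liar of a link and $u'$ is another participant. Let them name $c$ and $c'$. Then a helper holds $c$, player $u'$ holds $c'$, and $u$ holds some card $d$.

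Give $c$ to $u$, give $c'$ to the helper, and give $d$ to $u'$. Now $u'$ is the liar. The named cards are distinct, so no helper's answer changes, and the probability of the announcements is unchanged. This bijection preserves $\mathcal G$, all other liars, and all first cards. Ring rotations affect only first cards, so the claim follows.

**Operations on bits.** Assume $\mathcal G$. Each participant knows whether she lied, so the participants of a two-ring link share a secret uniform bit. One of them can announce her ring's bit masked by this secret. The announcement is uniform and independent of everything else we use. The other participant then knows both ring bits and can announce any function of them.

In a four-ring link, each participant can announce whether her ring's bit equals the indicator that she lied. All four say yes with probability $1/16$ when the rings are fresh. In that case the four bits form a uniformly random unit vector.

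**Gates.** A wire is a ring together with a public choice of whether to negate its bit, so NOT gates are free. To compute the AND of wires $X$ and $Y$, take six fresh rings with bits $E_{00},E_{01},E_{10},E_{11},X',Y'$.

1. Use the four-ring link to test that $(E_{uv})$ is a unit vector, as above.
2. For each $(u,v)$, announce whether $E_{uv}=1$ implies $X'=u$, and whether it implies $Y'=v$. If any answer in steps 1–2 is no, discard the six rings and start again.
3. Announce $X\oplus X'$ and $Y\oplus Y'$. If both are zero, take $E_{11}$ as the output wire. Otherwise discard the six rings and start again.

If steps 1–2 pass, then $(X',Y')$ is uniform and $E_{11}=X'\wedge Y'$. So a trial succeeds with probability $1/256$, and a successful trial has $E_{11}=X\wedge Y$. Its announcements have the same law whatever the values of the existing wires. Every link used involves a fresh ring, so no link is used twice.

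**The reduction.** Let $f$ be one-way. Choose $s=\lfloor n^{\delta'}\rfloor$ with $\delta'>0$ so small that $s\le G/100$ and $f$ has a polynomial-time constructible circuit on $s$ inputs with at most $G/10^5$ AND gates. The bits of the first $s$ rings form the input $w$.

The players evaluate the circuit. Allowing $\lfloor G/200\rfloor$ trials in total is enough w.h.p., and this uses fewer than $G/20$ rings. Finally, a member of each output ring announces its wire's value.

Every action's probability is computable in polynomial time from the player's hand and the public state. In particular, these determine whether she lied.

Let $S'$ be the public state before the output is announced. On an event of probability $1-o(1)$, the input $w$ is uniform and independent of $S'$, and the output is $f(w)$. So $S$ is within total variation $o(1)$ of $(S',f(\tilde w))$, where $\tilde w$ is uniform and independent of $S'$.

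Any deal can be decoded to an $s$-bit string by reading the input rings. Given $f(\tilde w)$, an inverter can simulate $S'$ with its own deal, append $f(\tilde w)$, run the generator, and decode the result. It guesses $(N,n)$ among the polynomially many values compatible with $s$. By one-wayness, the generator's output decodes to a preimage of the announced value with probability $o(1)$.

A sample from $\beta_S$ has the same joint law with $S$ as the true deal, so it decodes to a preimage w.h.p. The on-path error is therefore $1-o(1)$. ∎

### Proof of Theorem 2

Only players 1 and 2 act. Divide the deck into blocks of two cards, and let both players disclose whether they hold any leftover card. Both then announce how many cards they hold in each block.

A block is *shared* if each holds one of its cards. Which card player 1 holds is a bit known to both. By symmetry, these bits are independent and uniform given the announcements.

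Player 1 holds exactly one card in at least $k/2$ blocks in expectation, and hence in $\Omega(k)$ blocks w.h.p., by bounded differences. Given her hand, the number of shared blocks is hypergeometric with mean $\Omega(k^2/n)=\Omega(k^\gamma)$. So w.h.p. we can form $\lfloor k^{\gamma/3}\rfloor$ disjoint groups of $\lfloor k^{\gamma/3}\rfloor$ shared blocks.

Player 2 announces the XOR of each block's bit with the first bit of its group. These announcements are independent of the first bits, which we call the groups' values. Each block now determines the value of its group.

Take a circuit for $f$ of size at most $k^{\gamma/3}/4$ on $k^{\Omega(1)}$ inputs, and use group values as its input $w$. For an AND gate with input wires $X,Y$, player 1 takes a fresh group with value $W$. She announces $W\oplus(X\wedge Y)$, reading the three values from previously unused blocks. The announcement is uniform and independent of $w$ and of earlier announcements. The fresh group carries the gate's output up to a public negation. She finally announces $f(w)$, again from unused blocks.

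Apart from the announced counts, player 1's range is defined by constraints on disjoint sets of at most three blocks. Player 2's range has two settings for each completed group. Both can be sampled exactly in polynomial time at every prefix. The reduction in the proof of Theorem 1 now applies unchanged. ∎

### Proof of Lemma 3

A uniform hand meets a fixed hand with probability at most $p=k^2/n\le N^{-3/2-\gamma}$. It therefore avoids any $N$ fixed hands with probability at least $1/2$.

Fix a set of $v$ players, and let $D'$ be the number of ways to give disjoint hands to the other players. Then $|\mathcal D|\ge D'(|\mathcal X|/2)^v$.

Now fix a forest with $e$ edges on the $v$ players. At most $D'|\mathcal X|^vp^e\le2^vp^e|\mathcal D|$ profiles have the other hands disjoint and a collision along every edge of the forest. Taking $e=0$ and summing over sets of $j$ players proves the second claim.

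For the first claim, choose a spanning tree in each collision component. There are $\binom Nss^{s-2}\le(eN)^s$ trees on $s$ players. Summing over collections of trees gives
$$\frac1{|\mathcal D|}\sum_xg(x)\le\exp\Big(\sum_{s\ge2}(2eN)^sp^{s-1}N^{(s-3)/2+\gamma s/4}\Big).$$
The power of $N$ in the $s$th term is at most $-\gamma(s-1)+\gamma s/4\le-\gamma s/4$. The sum is thus at most $\sum_{s\ge2}(2eN^{-\gamma/4})^s=o(1)$. ∎

### Proof of Lemma 4

Let $\Gamma$ be the bipartite graph on the $2N$ hands of $x$ and $y$, labelled by their owners, that joins $x_j$ to $y_i$ when $i\ne j$ and the hands meet. A set $A$ *cuts* an edge if it contains exactly one of the two owners.

The cut edges are exactly the collisions in $x^A$ and $y^A$. Let $v(A)=c(x^A)+c(y^A)$ be the number of hands they touch. Let $\sigma(A)=\sum_C(|C|-3)$, summed over the components formed by the cut edges. Then
$$\log_N\big(g(x^A)g(y^A)\big)=\frac{\sigma(A)}2+\frac{\gamma\,v(A)}4.\tag{1}$$
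A union of clusters cuts nothing. We order the clusters by their smallest player and process them one at a time, so it suffices to consider one cluster.

**Degrees are bounded.** A single player cuts two disjoint stars, one at each of her hands. A star with $d\ge1$ leaves contributes $d-2\ge-1$ to $\sigma$. By (1) and tameness, every hand has degree less than $2b+3$. Each player is therefore adjacent to fewer than $4b+6$ others.

**Few hands lie in wide components.** Call a component of $\Gamma$ *wide* if it contains three hands from the same deal. Call a set $A$ a *seed* if $v(A)>0$ and $\sigma(A)\ge0$. A single player is a seed if one of her hands has degree at least three, or if both have degree at least two.

We claim that for every hand in a wide component, there is a seed whose members all lie within distance four of its owner. Grow a connected set from this hand, one hand at a time, until it has three hands from one deal, say $x$. It then has at most two hands from $y$.

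If one $y$-hand is joined to all three $x$-hands, its owner is a seed. Otherwise the set contains a path
$$x_a-y_p-x_c-y_q-x_e$$
with $a,c,e$ distinct. If $\{p\}$ or $\{q\}$ is a seed, we are done. So assume that $y_p$ and $y_q$ have degree exactly two, and that $x_p$ and $x_q$ have degree at most one.

Take $A=\{p,q\}$, and note that $c\notin A$. Let $j$ be the number of the equalities $a=q$ and $e=p$ that hold. The cut component containing $x_c$ has $5-j$ hands and contributes $2-j$ to $\sigma(A)$. All other cut edges are at $x_p$ or $x_q$. Each equality that holds makes the only edge at one of these two hands uncut. So at most $2-j$ other edges are cut, and they contribute at least $-(2-j)$. Thus $A$ is a seed, which proves the claim.

Let $m_0=\lceil2b/\gamma\rceil$. Since degrees are bounded, there is a constant $E=E(b,\gamma)$ such that any set of more than $E$ hands contains $m_0$ hands whose owners are at pairwise distance at least eleven.

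Suppose the cluster had more than $E$ hands in wide components. We would obtain $m_0$ seeds at pairwise distance at least three, so the edges they cut would touch disjoint sets of hands. Their union would have $\sigma\ge0$ and $v\ge2m_0$. By (1), this contradicts tameness. Hence at most $E$ hands of the cluster lie in wide components.

**The ordering.** We pair up some hands:

- In a component of $\Gamma$ that is a single edge, pair its two hands.
- In every other component that is not wide, pair two hands if they come from the same deal.

Each hand lies in at most one pair. Joining the owners of paired hands therefore gives a multigraph on the players with maximum degree two. List the players along its paths and cycles, one after another, breaking ties by player index.

The graph $\Gamma$ and the bipartition of each of its components are determined by the unordered pairs $\{x_i,y_i\}$. So is this ordering.

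An initial segment $A$ separates the owners of at most two pairs. Consider a component that is not wide and has no separated pair. If it is a single edge, that edge is uncut. Otherwise either all or none of its edges are cut. In neither case does it produce a cut component with exactly two hands.

The two-hand cut components thus lie in wide components or in at most two other components, each with at most four hands. There are at most $E/2+4$ of them, so $\sigma(A)\ge-(E/2+4)$. By (1) and tameness, $v(A)\le(4b+E+8)/\gamma$. Take $L$ to be the ceiling of this bound. ∎

### Proof of Lemma 5

Fix a reachable $S$ and drop it from the notation. Rescale each $r_i$ to sum to one, which changes no ratio below, and consider only profiles with $r>0$. Let $\Omega$ be the set of profiles that can be made disjoint by deleting $L+1$ players, and define
$$K=\frac{r[g]+(2N)^{-L-1}\,r[\mathbf 1_\Omega]}{Z}.$$
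Then $K\ge1$, and $\mathbb EK\le3$ by Lemmas 1 and 3.

Let $P$ be the transition matrix of one step. It is irreducible and reversible with respect to $\nu(z)=r(z)N^{-c(z)}/Z$, which equals $\beta$ on deals. By Kac's formula, an excursion from $\beta$ has mean length $\sum_z\nu(z)\le r[g]/Z\le K$.

**Most pairs are tame.** For each pair $(x,y)$ that is not tame, choose a violating set $A$ and map the pair to $(x^A,y^A)$. This preserves $r(x)r(y)$.

The map is at most two-to-one. Indeed, the image determines the unordered pairs, and hence $\Gamma$ and the clusters. The set $A$ cuts some edge, so the collisions identify its cluster. Outside that cluster, nothing has been exchanged. Inside it, knowing which hand of one player belongs to $x$ determines the rest, by connectivity. Therefore
$$\sum_{(x,y)\text{ not tame}}\beta(x)\beta(y)\le\frac{2N^{-b}\,r[g]^2}{Z^2}\le2K^2N^{-b}.\tag{2}$$

**Canonical paths.** Join each tame pair by changing $x_i$ to $y_i$ in the order given by Lemma 4. Consider a transition $z\to z'$ on one of these paths, and let it change player $i$. Since $c(z),c(z')\le L$,
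$$\nu(z)P(z,z')\ge\frac{r(z)\,r_i(z'_i)}{2N^{L+1}Z}.$$

For a pair whose path uses this transition, let $A$ be the set of players before $i$, and put $w=y^A$. Then $z=x^A$, $w_i=z'_i$, $c(w)\le L$, and $r(x)r(y)=r(z)r(w)$. The data $(z,w,i)$ determine the unordered pairs, hence the ordering, hence $A$, and hence $(x,y)$.

Replacing $w_i$ by any hand gives a profile in $\Omega$. So the sum of $\beta(x)\beta(y)$ over the pairs that use this transition is at most
$$\frac{r(z)\,r_i(z'_i)\,r[\mathbf 1_\Omega]}{Z^2}\le2(2N^2)^{L+1}K\cdot\nu(z)P(z,z').$$

Paths have at most $N$ steps. Write $\mathcal E(F)=\frac12\sum_{z,z'}\nu(z)P(z,z')(F(z)-F(z'))^2$. The Cauchy–Schwarz inequality along the paths, together with (2), shows that every $[0,1]$-valued function $F$ on profiles satisfies
$$\operatorname{Var}_\beta(F)\le K^2N^{-b}+\Lambda K\,\mathcal E(F).\tag{3}$$

**Excursions.** The matrix $Q$ is reversible with respect to $\beta$. It has holding probability at least $1/2$, so its eigenvalues lie in $[0,1]$.

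Given $\varphi$ on deals, let $F(z)$ be the expected value of $\varphi$ at the first deal visited from $z$. Then $F=PF$ off the deals, while $F=\varphi$ and $PF=Q\varphi$ on them. Hence $\mathcal E(F)=\langle\varphi,(I-Q)\varphi\rangle_\beta$.

Let $\varphi_j=Q^j\varphi$. Then
$$\langle\varphi_j,(I-Q)\varphi_j\rangle_\beta\le\langle\varphi_j,(I-Q^2)\varphi_j\rangle_\beta=\operatorname{Var}_\beta(\varphi_j)-\operatorname{Var}_\beta(\varphi_{j+1}).$$
These differences sum to at most one, so one of the first $m$ is at most $1/m$. Apply (3) to the extension of that $\varphi_j$. The variances are nonincreasing in $j$, which gives the claim. ∎

### Proof of Theorem 3

Set
$$d=2\kappa+1,\qquad b=2\kappa+6d+3,\qquad J=N^{\kappa+d+1},\qquad m=\Lambda N^b,\qquad R=JmN^{2d}.$$

Let $q_t=Z_{S_{t+1}}/Z_{S_t}$ be the conditional probability of the action taken at $S_t$. Call $S$ *regular* if $K_{S_t}\le N^d$ and $q_t\ge N^{-\kappa-d}$ for all $t<T$. By Markov's inequality and the bound on the number of actions, $S$ is irregular with probability at most $4TN^{-d}\le4N^{-\kappa-1}$.

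Fix a regular $S$ and a time $t$. By Lemma 5, every $[0,1]$-valued $\varphi$ satisfies
$$\|Q_{S_t}^m\varphi-\mathbb E_{\beta_{S_t}}\varphi\|_{L^1(\beta_{S_t})}\le\theta:=N^{-\kappa-2d-1}.$$

Suppose the iteration for $t$ starts from an exact sample of $\beta_{S_t}$, and ignore the step limit for now. Before round $j$, the part of the law that has not yet been accepted has a density $u_j\in[0,1]$ with respect to $\beta_{S_t}$. Let $s_j$ be its total mass.

By reversibility, the density after $m$ excursions is $Q_{S_t}^mu_j$, which is within $\theta$ of the constant $s_j$ in $L^1$. By Bayes' rule, the measure accepted in round $j$ is therefore within $\theta$ of $s_jq_t\beta_{S_{t+1}}$ in $\ell_1$. In particular, $s_{j+1}\le(1-q_t)s_j+\theta$.

After $J$ rounds, the unaccepted mass is at most $e^{-q_tJ}+J\theta$. The total accepted measure is within $J\theta$ of a multiple of $\beta_{S_{t+1}}$. So the output is within total variation
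$$e^{-q_tJ}+3J\theta\le e^{-N}+3N^{-d}$$
of $\beta_{S_{t+1}}$.

Every excursion starts from a measure bounded by $\beta_{S_t}$, so the expected number of steps is at most $JmK_{S_t}$. The limit $R$ is exceeded with probability at most $N^{-d}$. One iteration thus has error at most $5N^{-d}$.

For fixed $S$, each iteration is a Markov kernel, with failure as an absorbing state. It cannot increase the total variation error of its input, so the errors add. The initial deal is exact. The on-path error is therefore at most
$$4N^{-\kappa-1}+5TN^{-d}\le9N^{-\kappa-1}\le N^{-\kappa}.$$
The algorithm takes at most $TR=N^{O(1)}$ steps. ∎
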